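# Rank Four Is as Hard as Full Rank: The Complexity of Ranking Clean Preference Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust ranking pipelines such as CURATRON clean comparison data by exploiting the low rank of the log-odds matrix. They then call a ranking procedure that makes no use of that rank. We ask whether low rank can speed up this second step. At rank two, a ranking with the fewest upsets is known to be computable in polynomial time. We prove that at rank four, the next possible value, the problem is NP-hard. Under the Exponential Time Hypothesis it has no $2^{o(n)}$ algorithm on $n$ responses. The generic $2^n$ dynamic program is therefore optimal up to the constant in its exponent, even for uncorrupted, fully observed, incoherent matrices. The same time lower bound holds for maximum-likelihood ranking, for minimizing expected disagreement, and for finding only the top response of an optimal ranking.

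## 1 Introduction

The Bradley–Terry–Luce (BTL) model has a log-odds matrix of rank at most two. The Low-Rank (LR) model of Rajkumar and Agarwal (2016) allows any small rank, and so can describe cyclic preferences.

***Cleaning, then ranking:*** Nguyen, Naresh and Tulabandhula (2024) use the LR model to repair preference data for language model alignment. Their algorithms RORATRON and CURATRON first recover a low-rank matrix from corrupted comparisons. They then call a $\gamma$-approximate ranking procedure, namely Copeland's rule, for which $\gamma=5$ (Coppersmith et al., 2006). For transitive preferences this last step is sorting. Otherwise it is an optimization problem with a positive optimum: three responses in a cycle already force a third of the pairs to be upset.

***Why low rank might help:*** A rank-four matrix is determined by $n$ vectors in $\mathbb R^4$, and the responses that any one response beats are those in a halfspace. Many NP-hard geometric problems have subexponential algorithms in fixed dimension. Moreover, at rank two the ranking problem is solvable in polynomial time (Rajkumar et al., 2021).

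***Framing the problem:*** Suppose that cleaning has succeeded perfectly, so that we hold the exact low-rank matrix.

1. Does the polynomial-time algorithm extend to any rank above two?
2. If not, does constant rank at least permit subexponential time?
3. Does it help to assume incoherence, to use a smoother objective, or to ask only for the best response?

***Our Contributions:*** Under standard complexity assumptions, all three answers are negative.

1. ***Fewest upsets:*** We reduce Vertex Cover to rank-four ranking with only a linear increase in size (Theorem 1). This locates the boundary of polynomial time and gives a tight exponential lower bound. The hard matrices have constant incoherence.
2. ***Maximum likelihood:*** A second linear-size reduction handles upsets weighted by their log-odds (Theorem 2).
3. ***Consequences:*** We obtain rank-four lower bounds for parameterized algorithms, approximation schemes, best-response selection and expected disagreement (Corollaries 1 and 2).

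## 2 Related Work

**Low-Rank Ranking Models:** Rajkumar, Veerathu and Mir (2021, Theorems 6 and 7) show that rank-two tournaments are exactly the locally transitive ones, and minimize upsets on them in polynomial time. Liu, Chen and Yan (2026) treat exact maximum-likelihood aggregation at rank two. Ordering vectors to maximize a sum of skew-symmetric products also arises in symplectic geometry, where Leipold and Vallentin (2024) prove hardness in unbounded dimension.

**Hardness of Ranking:** Minimizing upsets is the feedback arc set problem in tournaments. Ailon, Charikar and Newman (2008) proved it hard under randomized reductions. Alon (2006), Charbit, Thomassé and Yeo (2007), and Conitzer (2006) proved NP-hardness. Hardness persists for majority tournaments of seven voters (Bachmeier et al., 2019) and of three voters (Peters, 2026; Madarasi, 2026).

The three-voter results are the closest to ours, because they imply NP-hardness at rank six. To see this, let $d_1,d_2,d_3$ be the voters' position differences for a pair. For large $K$, the matrix with entries $\sinh(K(d_1+d_2))+d_3\cosh(K(d_1-d_2))$ has the majority's signs and rank at most six.

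That argument does not reach rank four. We also know of no published linear-size reduction at any constant rank, which is what Question 2 calls for. We borrow two devices from reductions such as Conitzer's and Peters's: simulating weights by copies, and encoding a choice by an item with several equally good positions.

**Algorithms for Arbitrary Tournaments:** Dynamic programming over subsets finds an optimal ranking in time $2^n n^{O(1)}$ (Lawler, 1964). If the optimum has $k$ upsets, time $2^{O(\sqrt k)}n^{O(1)}$ suffices (Feige, 2009; Karpinski and Schudy, 2010). There is also a polynomial-time approximation scheme (Kenyon-Mathieu and Schudy, 2007).

## 3 Problem Setting and Solution Approach

### 3.1 Notation

A preference matrix $\mathbf P\in(0,1)^{n\times n}$ satisfies $P_{ij}+P_{ji}=1$. Let $\psi(p)=\log(p/(1-p))$ and $\mathbf L=\psi(\mathbf P)$, applied entrywise. The class $\mathcal P_n^{LR(\psi,r)}$ consists of those $\mathbf P$ with $\operatorname{rank}\mathbf L\le r$. Since $\mathbf L$ is skew-symmetric, its rank is even. Algorithms receive $\mathbf L$ as a rational matrix.

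We call responses *items*. Item $i$ *beats* $j$, written $i\to j$, if $L_{ij}>0$. An *upset* is an arc from a later item to an earlier one. Writing $i<_\sigma j$ when the ranking $\sigma$ puts $i$ before $j$, we consider three costs:

$$
U(\sigma)=\sum_{i<_\sigma j}\mathbf 1(P_{ji}>\tfrac12),\qquad
\Lambda(\sigma)=\sum_{i<_\sigma j}(L_{ji})_+,\qquad
\mathrm{Dis}(\sigma)=\sum_{i<_\sigma j}P_{ji}.
$$

The loss $\operatorname{dist}(\sigma,\mathbf P)$ of Nguyen et al. is $U(\sigma)/\binom n2$. Minimizing $\Lambda$ is equivalent to maximizing the likelihood $\prod_{i<_\sigma j}P_{ij}$. The cost $\mathrm{Dis}$ is the expected number of disagreements with fresh comparisons.

For $\mathbf u,\mathbf v\in\mathbb R^4$, put

$$
\omega(\mathbf u,\mathbf v)=u_1v_2-u_2v_1+u_3v_4-u_4v_3 .
$$

Any $n$ vectors define a skew-symmetric matrix $L_{ij}=\omega(\mathbf u_i,\mathbf u_j)$ of rank at most four.

In a *weighted tournament*, items have positive weights, and an upset between $i$ and $j$ costs $w_iw_j$. We write $\operatorname{fas}$ for the least total cost of an order.

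### 3.2 Complexity Assumption

**Assumption 1 (Exponential Time Hypothesis, ETH).** For some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$.

Throughout, $G$ is a graph with $\nu\ge2$ vertices and $m\ge1$ edges, and $N=\nu+m$. Deciding whether $G$ has a vertex cover of size at most $\tau$, where $0\le\tau\le\nu$, is NP-complete. Under ETH it cannot be done in time $2^{o(N)}$ (Impagliazzo et al., 2001; Cygan et al., 2015, Chapter 14). These are the only external results that our lower bounds use.

### 3.3 Solution Approach

We encode each binary choice by a *movable* item that has a left position and a right position. There are $\Theta(N^2)$ arcs among the movable items, and their cost depends on the choices. Outweighing these arcs with large gadgets would destroy linear size.

We instead make these arcs sum to a simple function. Apart from a sparse part that encodes $G$, their total cost will be a linear function of the choices plus $\binom S2$, where $S$ counts the items placed on the right. Three kinds of auxiliary items support this:

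- Six heavy *pins* divide the ranking into zones.
- Four *tracks* fix the cost within each zone.
- Two classes of *ballast* adjust the linear terms.

All of these fit in $\mathbb R^4$ and have total weight $O(N)$.

## 4 Fewest-Upsets Setting

### 4.1 Construction

Number the vertices so that $\deg1\ge\dots\ge\deg\nu$. Give edge $e$ the two half-edges $2e-1$ and $2e$, and let $c_j$ be the vertex of half-edge $j$. Define

$$
\pi(\alpha,\beta)=(-1,\alpha,-1,\beta),\quad\text{so that}\quad
\omega\big(\pi(\alpha,\beta),\pi(\alpha',\beta')\big)=(\alpha+\beta)-(\alpha'+\beta').\tag{1}
$$

Let $\delta=N^{-C}$ for a sufficiently large absolute integer $C$. Every item other than a pin has a numerical *label*.

**Procedure 1: The weighted tournament $\mathcal T(G,\tau)$.**

1. **Movable items.** Classes $A$ and $B$ consist of the following items of weight 1, labelled by their subscripts:
$$
\mathbf a_i=(1,-\delta i,0,\delta^3i^2)\quad(1\le i\le\nu),
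$$
$$
\mathbf b_j=\big(2\delta^2c_j,\ \delta^3(\tfrac12-c_j^2),\ 1,\ -\delta j\big)\quad(1\le j\le2m).
$$

2. **Plain tracks and ballast.** Create one item for each label $s$ in the table, where $1\le i<\nu$ and $1\le j<2m$.

| Class | Labels $s$ | Vector | Weight |
|---|---|---|---|
| $T_1$ | $i+\frac12$ | $\pi(\delta s,\,21-2\delta s)$ | $4$ |
| $T_4$ | $i+\frac12$ | $\pi(\delta s,\,5-2\delta s)$ | $4$ |
| $T_5$ | $j+\frac12$ | $\pi(3-2\delta s,\,\delta s)$ | $4$ |
| $D_A$ | $i+\frac12$ | $(1,-\delta s,-6,44)$ | $\lambda_i=\frac72+\deg i-\deg(i+1)$ |
| $D_B$ | $j+\frac12$ | $(-6,40,1,-\delta s)$ | $\lambda'_j=\frac52$ for odd $j$, $\frac{11}2$ for even $j$ |

3. **The edge track $T_2$.** For each edge $e$, create items $t_{e1},t_{e2},t_{e3}$ of weight 2, with labels $2e-\frac54,\ 2e-\frac12,\ 2e+\frac14$ and parameter $g=e$. For $e<m$, also create an item of weight 4, with label $2e+\frac12$ and $g=e+\frac12$. The vector of an item with label $s$ is
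$$
\big(-1,\ \ 19-\delta g-\delta(1+\tfrac\delta2)s,\ \ -Q,\ \ Q\delta s\big),
$$
where $Q=1+\delta$ for the items $t_{e2}$ and $Q=1$ otherwise.

4. **Pins.** Let $W$ be the total weight so far, and put $H=100W$. The pins $Z_1,\dots,Z_6$ are
$$
\pi(-1,23),\quad\pi(21,-1),\quad\pi(9,9),\quad\pi(-1,7),\quad\pi(5,-1),\quad\pi(1,1).
$$
Their weights are $H,\ 2H+\xi_A,\ 3H,\ 5H,\ 8H+\xi_B,\ H$. The offsets $\xi_A,\xi_B\in\frac12\mathbb Z\cap[-2W,2W]$ are chosen in Lemma 5.

The degree terms in $\sum_i\lambda_i$ telescope, so the total weight is $O(N)$.

### 4.2 Analysis

All proofs are in Appendix A. We begin with two general lemmas.

**Lemma 1 (Weights do not increase rank).** *Consider a tournament represented in $(\mathbb R^4,\omega)$, with positive integer weights. Replace each item $i$ by $w_i$ transitively ordered copies of weight 1. The result is again represented in $(\mathbb R^4,\omega)$ and has the same value of $\operatorname{fas}$.*

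**Lemma 2 (Cost of a track).** *Suppose a weighted tournament is partitioned into a list*
$$
G_1,\{z_1\},G_2,\dots,\{z_{k-1}\},G_k,
$$
*where each $z_l$ has weight 4. Each $G_g$, possibly empty, contains at most two marked items, each of weight 1. Suppose all arcs between different parts point forward in the list, except that those joining two marked items point backward. Then*
$$
\operatorname{fas}=\sum_g\operatorname{fas}(G_g)+\#\{\text{pairs of marked items in different parts}\}.
$$

At $\delta=0$, all items of a class have the same vector, which we call its *base*. Each pin forms its own class.

**Lemma 3 (Arcs of the construction).** *Procedure 1 defines a tournament with the following arcs.*

1. *If the bases of two classes have nonzero product under $\omega$, its sign directs every arc between the classes.*
2. *Within $A\cup D_A$, and within $B\cup D_B$, the larger label wins.*
3. *Between $A$ and $T_1\cup T_4$, between $B$ and $T_2\cup T_5$, and within each track, the smaller label wins. The only exceptions are $t_{e2}\to t_{e1}$ and $t_{e3}\to t_{e2}$.*
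4. *$\mathbf a_i\to\mathbf b_j$ if and only if $c_j=i$.*

When the pins appear in the order $Z_1,\dots,Z_6$, *zone $k$* consists of the other items that are preceded by exactly $k$ pins.

**Lemma 4 (Zones).** *In every optimal order, the pins appear as $Z_1,\dots,Z_6$. Each track $T_k$ lies in zone $k$, and the ballast lies in zone 3. Each $\mathbf a_i$ lies in zone 1 or 4, and each $\mathbf b_j$ lies in zone 2 or 5.*

Let $x_i\in\{0,1\}$ indicate that $\mathbf a_i$ is in zone 4, and let $y_j\in\{0,1\}$ indicate that $\mathbf b_j$ is in zone 5. Put $S=\sum_ix_i+\sum_jy_j$ and $h=\tau+m$, and define

$$
E(x,y)=\frac{(S-h)(S-h-1)}2+\sum_ix_i+2\sum_jy_j(1-x_{c_j})+\sum_e(1-y_{2e-1})(1-y_{2e}).\tag{2}
$$

**Lemma 5 (Exact cost).** *In polynomial time one can compute offsets $\xi_A,\xi_B\in\frac12\mathbb Z\cap[-2W,2W]$ and a number $F_0$ such that*
$$
\operatorname{fas}(\mathcal T(G,\tau))=F_0+\min_{x,y}E(x,y).
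$$

**Theorem 1 (Optimal ranking at rank four).** *Given $(G,\tau)$, one can construct in polynomial time a number $k$ and the log-odds matrix of some $\mathbf P\in\mathcal P_n^{LR(\psi,4)}$, with $n=O(\nu+m)$, such that*
$$
\min_\sigma U(\sigma)\le k\quad\Longleftrightarrow\quad G\text{ has a vertex cover of size at most }\tau .
$$
*The off-diagonal entries of $\psi(\mathbf P)$ are nonzero, are bounded by an absolute constant, and have a common denominator $n^{O(1)}$. The matrix $\psi(\mathbf P)$ is $O(1)$-incoherent: the rows of its matrices of singular vectors have norm $O(n^{-1/2})$.*

*Consequently, minimizing $\operatorname{dist}(\sigma,\mathbf P)$ over such inputs is NP-hard, and under ETH it cannot be done in time $2^{o(n)}$.*

**Remark 1 (The dichotomy).** Together with the rank-two algorithm of Rajkumar et al. (2021), Theorem 1 settles every fixed rank bound for matrices without ties. The problem is polynomial for $r\le3$. For $r\ge4$ its complexity is $2^{\Theta(n)}$ under ETH, as it is with no rank bound. This answers Questions 1 and 2.

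**Corollary 1 (Weaker goals).** *Under ETH, none of the following exists for the cost $U$ on $\mathcal P_n^{LR(\psi,4)}$:*

1. *an exact algorithm with running time $2^{o(\sqrt k)}n^{O(1)}$, where $k$ is the optimum;*
2. *a $(1+\epsilon)$-approximate ranking procedure with running time $2^{o(1/\sqrt\epsilon)}n^{O(1)}$;*
3. *a $2^{o(n)}$-time algorithm that returns the first item of some optimal ranking.*

Part 1 matches the algorithms of Feige and of Karpinski and Schudy, which assume nothing about rank.

## 5 Maximum-Likelihood Setting

For the cost $\Lambda$, the weights of the arcs must themselves come from a rank-four matrix, so Theorem 1 does not apply. We use the classical fact that any two points on the moment curve in $\mathbb R^4$ span an edge of its convex hull (Gale, 1963).

The reduction builds a transitive list with one cheap swap for each vertex of $G$. Making a swap moves one partial sum of the item vectors onto the moment curve. Each edge of $G$ then contributes one further item, which reaches its best cost exactly when at least one of its endpoints has been swapped.

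**Theorem 2 (Maximum-likelihood ranking at rank four).** *There is a polynomial-time reduction from Vertex Cover to minimizing $\Lambda$ on $\mathcal P_n^{LR(\psi,4)}$, with $n=3\nu+m-1$ and with integer log-odds of magnitude $n^{O(1)}$. The problem is therefore strongly NP-hard, and under ETH it has no $2^{o(n)}$-time algorithm.*

## 6 Generalization to Other Ranking Models

The cost $U$ depends only on the signs of $\mathbf L$. The hardness in Theorem 1 and Corollary 1 therefore holds for every increasing bijective link with $\psi(1-p)=-\psi(p)$, including the probit link of the Thurstone model. Rescaling $\mathbf L$ handles our third cost.

**Corollary 2 (Expected disagreement).** *For the logit link, minimizing $\mathrm{Dis}$ on $\mathcal P_n^{LR(\psi,4)}$ is NP-hard, and under ETH it has no $2^{o(n)}$-time algorithm. Part 3 of Corollary 1 also holds for $\Lambda$ and for $\mathrm{Dis}$.*

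This completes the answer to Question 3.

## 7 Discussion

**Cleaning and ranking:** Low rank and incoherence are the assumptions under which corrupted comparisons can be repaired efficiently. Our results show that they do not make exact ranking efficient. For intransitive LR models, a polynomial-time pipeline must settle for $\gamma>1$ unless P = NP. These are worst-case statements, and they do not affect transitive data.

**Open questions:** We do not know the complexity of minimizing $\mathrm{Dis}$ at rank two. We also do not know whether constant rank improves the dependence on $\epsilon$ in approximation schemes, since Corollary 1 gives only a lower bound.

## 8 Conclusions

Minimizing upsets is easy at rank two. At rank four it is, under ETH, as hard as on arbitrary preferences, up to the constant in the exponent. The same exponential lower bound holds for maximum likelihood and for expected disagreement.

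## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put $J\mathbf u=(-u_2,u_1,-u_4,u_3)$, so that $\omega(\mathbf u,J\mathbf u)=\|\mathbf u\|^2$. Replace a vector $\mathbf u$ of weight $w$ by the vectors $\mathbf u+t\eta J\mathbf u$ for $t=1,\dots,w$. Copies $t$ and $t'$ have product $(t'-t)\eta\|\mathbf u\|^2$, so the copies are transitively ordered. For small $\eta>0$, all other signs are inherited.

Keeping the copies of each item together and in order reproduces the cost of any weighted order. Conversely, take any order of the copies, and choose one copy of each item independently and uniformly. The expected weighted cost of the induced order equals the number of upsets between copies of different items. Hence some weighted order costs no more than the given order. ∎

### A.2 Proof of Lemma 2

For the upper bound, follow the list and order each $G_g$ optimally.

For the lower bound, fix any order. For marked items $u\in G_g$ and $v\in G_{g'}$ with $g<g'$, let $l=\lfloor(g+g')/2\rfloor$. Then $g\le l<g'$, so $u\to z_l\to v\to u$ is a cycle. At least one of its arcs is an upset. Charge one unit to such an arc.

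The arc $v\to u$ costs 1 and is charged at most once. Given $u$ and $l$, there are at most two choices of $g'$, and hence at most four choices of $v$. So the arc $u\to z_l$, which costs 4, is charged at most four times. The same holds for $z_l\to v$.

No charged arc lies inside a part. The upsets inside $G_g$ cost at least $\operatorname{fas}(G_g)$, and adding these costs gives the bound. ∎

### A.3 Proof of Lemma 3

Every product is a polynomial in $\delta$ of bounded degree. Its coefficients have bounded denominators and magnitude $N^{O(1)}$. For large enough $C$, its sign at $\delta=N^{-C}$ is that of its lowest-order nonzero coefficient. This proves part 1.

The next table lists the bases $\pi(\alpha,\beta)$ of the pins and tracks. The first row gives $\alpha+\beta$. The other rows give $\omega(\text{row base},\text{column base})$.

| | $Z_1$ | $T_1$ | $Z_2$ | $T_2$ | $Z_3$ | $Z_4$ | $T_4$ | $Z_5$ | $T_5$ | $Z_6$ |
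|---|---|---|---|---|---|---|---|---|---|---|
| $\alpha+\beta$ | 22 | 21 | 20 | 19 | 18 | 6 | 5 | 4 | 3 | 2 |
| $A$: $\alpha$ | −1 | 0 | 21 | 19 | 9 | −1 | 0 | 5 | 3 | 1 |
| $B$: $\beta$ | 23 | 21 | −1 | 0 | 9 | 7 | 5 | −1 | 0 | 1 |
| $D_A$: $\alpha-6\beta+44$ | −95 | −82 | 71 | 63 | −1 | 1 | 14 | 55 | 47 | 39 |
| $D_B$: $\beta-6\alpha+40$ | 69 | 61 | −87 | −74 | −5 | 53 | 45 | 9 | 22 | 35 |

By (1), each column class beats all column classes to its right. The remaining nonzero base products are
$$
\omega(A,D_B)=40,\qquad\omega(B,D_A)=44,\qquad\omega(D_B,D_A)=4.
$$
Thus the pairs not covered by part 1 are exactly those in parts 2–4.

Consider two items with labels $s$ and $s'$. In part 2, their product has leading term $\delta(s-s')$. In part 3, it has leading term $\delta(s'-s)$, unless both items lie in $T_2$. In that case the product is exactly
$$
\delta\Big[(g'-g)+\big(1+\tfrac\delta2-QQ'\big)(s'-s)\Big].
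$$
If $g\ne g'$, this has the sign of $g'-g$, which is the sign of $s'-s$. If $g=g'$, it equals $-\delta^2(s'-s)/2$ when one of the items is $t_{e2}$, and $\delta^2(s'-s)/2$ otherwise.

Finally,
$$
\omega(\mathbf a_i,\mathbf b_j)=\delta^3\big(\tfrac12-(i-c_j)^2\big),
$$
which proves part 4. ∎

### A.4 Proof of Lemma 4

Each pin has weight at least $H$, and the pins have total weight at most $21H$. An order with the pins sorted costs at most $21HW+W^2<H^2$. Every other order costs at least $H^2$. So the pins are sorted in every optimal order.

Move an item of weight $w$ from just before a pin to just after it. The cost changes by $w$ times the pin's weight, with a plus sign if the item beats the pin and a minus sign otherwise. Ignoring the offsets, the table in A.3 gives the following costs against the pins, in units of $wH$ and relative to zone 0.

| Zone | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
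| $A$ | 0 | **−1** | 1 | 4 | **−1** | 7 | 8 |
| $B$ | 0 | 1 | **−1** | 2 | 7 | **−1** | 0 |
| $D_A$ | 0 | −1 | 1 | **−2** | 3 | 11 | 12 |
| $D_B$ | 0 | 1 | −1 | **−4** | 1 | 9 | 10 |

An item of $T_k$ has no upset with a pin when it is in zone $k$, and has one in every other zone.

Suppose an item lies outside the zones stated in the lemma. Moving it into one of them saves at least $w(H-4W)$ against the pins, after allowing for the offsets. It loses at most $wW$ against the other items. Since $H>5W$, the order was not optimal. ∎

### A.5 Proof of Lemma 5

Let $F(x,y)$ be the least cost of an order that has the form in Lemma 4 and has indicators $(x,y)$. The indicators determine the cost of all arcs that meet a pin or join different zones. Each zone can then be optimized separately.

**Step 1: Costs within zones.** Zone 3 is transitive by Lemma 3, so it costs zero. In zones 1, 4 and 5, apply Lemma 2 with the movable items marked and with each $G_g$ holding at most one item. Each of these zones costs one unit per pair of movable items in it.

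In zone 2, let $G_e$ consist of $t_{e1},t_{e2},t_{e3}$ and whichever of $u=\mathbf b_{2e-1}$ and $v=\mathbf b_{2e}$ are present. Drop the subscript $e$. The arcs are
$$
t_1\to t_3\to t_2\to t_1,\qquad t_1\to u\to t_2,t_3,\qquad t_1,t_2\to v\to t_3,\qquad v\to u.
$$
The triangle costs 4 in the orders $t_1t_3t_2$, $t_3t_2t_1$ and $t_2t_1t_3$, and costs 8 in the other three. The orders $t_1ut_3t_2$ and $t_2t_1vt_3$ show that $\operatorname{fas}(G_e)=4$ if at most one of $u,v$ is present.

Suppose both are present. Item $u$ can avoid all upsets with the triangle only if $t_1$ is first among the three. Item $v$ can do so only if $t_3$ is last. No order of cost 4 has both properties, and such an upset costs 2. Hence $\operatorname{fas}(G_e)\ge6$, and the order $t_1vut_3t_2$ attains 6.

By Lemma 2, zone 2 therefore costs one unit per pair of movable items in it, plus
$$
4m+\sum_e(1-y_{2e-1})(1-y_{2e}).
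$$

**Step 2: Pairs of movable items.** Combine the unit costs from Step 1 with the arcs between zones.

| Pair | Contribution |
|---|---|
| $\mathbf a_i,\mathbf a_l$ with $i<l$ | $1-x_i+x_ix_l$ |
| $\mathbf b_j,\mathbf b_l$ with $j<l$ | $1-y_j+y_jy_l$ |
| $\mathbf a_i,\mathbf b_j$ with $c_j\ne i$ | $1-x_i+x_iy_j$ |
| $\mathbf a_i,\mathbf b_j$ with $c_j=i$ | $x_i-x_iy_j$ |

The last two rows hold because $\mathbf b_j$ precedes $\mathbf a_i$ exactly when $x_i=1$ and $y_j=0$. Every remaining arc depends on at most one indicator. So, for some coefficients $p_i$ and $q_j$,
$$
F=\text{const}+\binom S2-2\sum_jx_{c_j}y_j+\sum_e(1-y_{2e-1})(1-y_{2e})+\sum_ip_ix_i+\sum_jq_jy_j.\tag{3}
$$

**Step 3: Linear coefficients.** The contributions to $p_i$ are as follows.

- The movable items contribute $-(\nu-i)-2m+2\deg i$.
- In zone 4, $\mathbf a_i$ pays $4(\nu-i)$ against $T_1$. In zone 1, it pays $4(i-1)$ against $T_4$. These tracks contribute $4(\nu-i)-4(i-1)$.
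- The class $D_A$ contributes $\sum_{l<i}\lambda_l-\sum_{l\ge i}\lambda_l$.
- The pins contribute $(2H+\xi_A)+3H-5H=\xi_A$.
- The other classes contribute an amount independent of $i$, by Lemma 3(1).

Therefore
$$
p_{i+1}-p_i=1+2\big(\deg(i+1)-\deg i\big)-8+2\lambda_i=0.
$$

For $q_j$, the movable items contribute $-(2m-j)$. The tracks $T_2$ and $T_5$ contribute the weight of $T_2$ above label $j$, minus the weight of $T_5$ below label $j$. The class $D_B$ contributes $\sum_{l<j}\lambda'_l-\sum_{l\ge j}\lambda'_l$. The pins contribute $3H+5H-(8H+\xi_B)=-\xi_B$, and the rest is independent of $j$.

The weight of $T_2$ between labels $j$ and $j+1$ is 2 for odd $j$ and 8 for even $j$. Hence
$$
q_{j+1}-q_j=\begin{cases}1-2-4+5=0,&j\text{ odd},\\ 1-8-4+11=0,&j\text{ even}.\end{cases}
$$

So all the $p_i$ are equal, and all the $q_j$ are equal. With zero offsets, both common values lie in $\frac12\mathbb Z\cap[-W,W]$, since each item other than a pin contributes at most its weight in absolute value. As $1\le h\le W$, we can choose offsets in the permitted range so that $p_i=1-h$ and $q_j=2-h$.

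Finally,
$$
\frac{(S-h)(S-h-1)}2=\binom S2-hS+\binom{h+1}2.
$$
Comparing (2) with (3) shows that $F-E$ is a constant $F_0$. Step 1 lets us compute it by evaluating at $x=y=0$. Lemma 4 gives $\operatorname{fas}=\min F$, which completes the proof. ∎

### A.6 Proof of Theorem 1

**Correctness.** Suppose $G$ has a cover of size at most $\tau$. Enlarge it to size exactly $\tau$, and let $x$ be its indicator. For each edge, set $y_j=1$ on exactly one half-edge, chosen so that its vertex is in the cover. Then $S=h$ and $E=\tau$.

Conversely, suppose $E(x,y)\le\tau$. All terms of (2) are nonnegative, because $S-h$ is an integer. An edge with $x=0$ at both endpoints contributes at least 1 to the last two sums. Adding one endpoint of each such edge to $\{i:x_i=1\}$ gives a cover of size at most $\tau$.

Now double all weights, which makes them integers and multiplies costs by 4. Lemma 1 then gives $n=O(N)$ vectors in $\mathbb R^4$. By Lemma 5, the threshold $k=4(F_0+\tau)$ has the required property.

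**Size of the entries.** Before copying, the vectors have bounded norm and their coordinates have a common denominator $N^{O(1)}$. Their products are nonzero, so they have magnitude at least $N^{-O(1)}$. We may therefore take $\eta=N^{-C'}$ in A.1, for a large absolute integer $C'$. This gives the stated properties of the entries.

**Incoherence.** Let $\mathbf X\in\mathbb R^{n\times4}$ have the final vectors as its rows. The pins $Z_1,Z_2,Z_3$ span the hyperplane $u_1=u_3$, and each has $\Omega(n)$ copies. At least one of $A$ and $B$ also contributes $\Omega(n)$ rows, and its base lies outside that hyperplane.

By taking $C$ and $C'$ large, we can put every row within any prescribed constant distance of its base. Hence $\mathbf X^\top\mathbf X\succeq cn\mathbf I$ for an absolute $c>0$. The row and column spaces of $\mathbf L$ both equal the column space of $\mathbf X$. The squared norm of row $i$ of an orthonormal basis matrix for this space is
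$$
\mathbf X_i(\mathbf X^\top\mathbf X)^{-1}\mathbf X_i^\top=O(1/n).
$$

The hardness statements now follow from Section 3.2, since $n=O(N)$. ∎

### A.7 Proof of Corollary 1

Part 1 follows from $k\le\binom n2$. For part 2, take $\epsilon=n^{-2}$. The additive error is then less than 1, so the output is optimal.

For part 3, suppose $v$ is first in some optimal ranking. Then $v$ followed by any optimal ranking of the other items is optimal. Deleting an item does not increase the rank, so $n$ calls produce a full optimal ranking.

Each of the three algorithms would thus contradict Theorem 1. ∎

### A.8 Proof of Theorem 2

In this proof, index coordinates by $0,\dots,3$ and use the nondegenerate skew-symmetric form
$$
\Omega(\mathbf x,\mathbf y)=x_0y_3-3x_1y_2+3x_2y_1-x_3y_0.
$$
Put $\gamma(t)=(1,t,t^2,t^3)$ and $\Gamma(t)=\int_0^t\gamma$. Then $\Omega(\gamma(s),\gamma(t))=(t-s)^3$.

Let $\rho=N^{-C}$ for a large absolute integer $C$. The notation $O^*(\cdot)$ hides polynomial factors in $N$ that do not depend on $C$.

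**Step 1: The transitive list.** Define
$$
\mathbf u_k=\rho\gamma(k)+\rho^2\gamma'(k)-\rho^6(0,0,0,1),\qquad
\mathbf v_k=\rho\gamma(k)-\rho^2\gamma'(k)\qquad(1\le k\le\nu),
$$
$$
\mathbf c_k=\Gamma(k+1)-\Gamma(k)-\mathbf u_k-\mathbf v_{k+1}\qquad(1\le k<\nu).
$$
Group these *list items* into the cells
$$
\{\mathbf u_1,\mathbf v_1\},\ \{\mathbf c_1\},\ \{\mathbf u_2,\mathbf v_2\},\ \dots,\ \{\mathbf u_\nu,\mathbf v_\nu\}.
$$

Up to errors $O^*(\rho)$, the vectors $\mathbf u_k/\rho$ and $\mathbf v_k/\rho$ equal $\gamma(k)$, and $\mathbf c_k$ equals $\int_k^{k+1}\gamma$. The product of two such limiting vectors from different cells, earlier cell first, is at least $1/4$. Hence every item beats every item of a later cell, with log-odds at least $\rho^2/8$. Within a cell, $\Omega(\gamma(k),\gamma'(k))=0$ gives $\Omega(\mathbf u_k,\mathbf v_k)=\rho^7$.

Call an order *regular* if its list items respect the order of the cells. Call $k$ *swapped* if $\mathbf v_k$ precedes $\mathbf u_k$. In a regular order, the arcs among list items cost $\rho^7$ per swap.

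Let $\mathbf o=\Gamma(1)-\mathbf v_1$. By telescoping, $\mathbf o$ plus the sum of any prefix of the list items in a regular order is one of
$$
\Gamma(k)-\mathbf v_k,\qquad\Gamma(k)-\mathbf v_k+\mathbf u_k,\qquad\Gamma(k)+\mathbf u_k,\qquad\Gamma(k).\tag{4}
$$
A prefix of the last type is available exactly when $k$ is swapped.

**Step 2: The edge items.** For an edge $e=\{i,j\}$, put $R_e(t)=(t-i)^2(t-j)^2$. Let $f_e$ be the linear functional with $f_e(\gamma(t))=-R_e'(t)$ for all $t$. Add an item $\mathbf y_e$ defined by $\Omega(\mathbf x,\mathbf y_e)=\rho^4f_e(\mathbf x)$ for all $\mathbf x$. The arcs among edge items have total log-odds $O^*(\rho^8)$.

Put $\Phi_e(\mathbf z)=R_e(0)-f_e(\mathbf z)$, so that $\Phi_e(\Gamma(t))=R_e(t)$. Suppose the list items preceding $\mathbf y_e$ sum to $\mathbf s$. Its cost against the list items is then
$$
\rho^4\Big(\sum_{\mathbf x}f_e(\mathbf x)_+-f_e(\mathbf s)\Big)=\kappa_e+\rho^4\Phi_e(\mathbf o+\mathbf s).
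$$
Here the sum runs over all list items, and $\kappa_e=O^*(\rho^4)$ is a computable number independent of the order.

We evaluate $\Phi_e$ at the points (4). If $k\notin e$, then $R_e(k)\ge1$, so all four values are at least $1-O^*(\rho)$. If $k\in e$, then $R_e(k)=R_e'(k)=0$ and $R_e''(k)=2(i-j)^2$. Thus
$$
f_e(\mathbf v_k)=2\rho^2(i-j)^2,\qquad f_e(\mathbf u_k)=-2\rho^2(i-j)^2+O^*(\rho^6).
$$
So $\Phi_e$ vanishes at $\Gamma(i)$ and $\Gamma(j)$, and is at least $\rho^2$ at every other point in (4).

**Step 3: The optimum.** Subtract $\kappa=\sum_e\kappa_e$ from the cost of an order. There are three cases.

- An irregular order costs at least $\rho^2/8-O^*(\rho^4)$.
- A regular order whose swapped set is not a vertex cover costs at least $\rho^6$.
- A regular order whose swapped set is a cover of size $t$ costs at least $t\rho^7$. Placing each $\mathbf y_e$ inside a swapped cell at one of its endpoints attains $t\rho^7+O^*(\rho^8)$.

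For large $C$, it follows that $\min\Lambda\le\kappa+(\tau+\frac12)\rho^7$ if and only if $G$ has a cover of size at most $\tau$.

There are $3\nu-1+m$ items. Their coordinates have polynomial magnitude and a common denominator $N^{O(1)}$. Clearing this denominator multiplies all costs by the same factor and gives integer log-odds of polynomial magnitude. ∎

### A.9 Proof of Corollary 2

Multiply the matrix $\mathbf L$ from Theorem 1 by a polynomially bounded integer, so that $|L_{ij}|\ge2\log n$ for all $i\ne j$. Each off-diagonal $P_{ij}$ is then within $n^{-2}$ of $\mathbf 1(L_{ij}>0)$. Hence $|\mathrm{Dis}(\sigma)-U(\sigma)|<\frac12$ for every $\sigma$. Since $U$ is an integer, every minimizer of $\mathrm{Dis}$ also minimizes $U$.

The deletion argument in A.7 applies to any cost that is a sum over ordered pairs, which proves the last assertion. ∎
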